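# On the Minimax Regret of Logistic Bandits with Convex Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic bandits with success probability $e^{\beta a^\top\theta}/(1+e^{\beta a^\top\theta})$, where $a$ and $\theta$ lie in the $d$-dimensional unit ball and every $\theta$ has an action with $a^\top\theta\ge\lambda$. Dong, Ma and Van Roy showed that for fixed $\lambda<1$, no policy attains regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ uniformly in $\beta$. Their parameter set is not convex. We ask what happens when it is, for instance when $\theta$ may be any unit vector. We prove that the obstruction disappears and that $\lambda$ determines the *exponent* of the regret. Over arbitrary action sets, uniformly in $\beta$ and up to logarithmic factors, the optimal rate in high dimension is
$$d\sqrt T+d^2\,(T/d^2)^{\frac{1-\lambda}{1+\lambda}}.$$
Thus $\tilde O(d\sqrt T)$ regret can be guaranteed exactly when $\lambda\ge1/3$. We also show that the variance-sensitive bound known for the unit ball extends to all action sets exactly when $\lambda\ge1/\sqrt2$. Our policy needs no bound on $\beta$, and its regret does not depend on the fragility dimension.

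## 1 Introduction

In a *logistic bandit*, an agent repeatedly selects an action $a\in\mathcal A$ and receives a binary reward with
$$\mathbb P(\text{reward}=1\mid\text{action}=a)=\phi(\beta a^\top\theta),\qquad\phi(z)=\frac{e^z}{1+e^z}.$$
The parameter $\theta\in\Theta$ is unknown, and $\mathcal A$ and $\Theta$ are subsets of the unit ball. When the slope $\beta$ is large, an action with $a^\top\theta<0$ almost always fails. Playing it is costly and reveals very little.

Regret bounds usually express this difficulty through a constant $\kappa$, which can be of order $e^\beta$. It multiplies the bound of Filippi et al. (2010), and Faury et al. (2020) moved it to an additive term. Abeille et al. (2021) obtained the optimal leading term $d\sqrt{v^*T}$, where $v^*$ is the reward variance of the best action. They also removed $\kappa$ when $\mathcal A$ is the unit ball or has few poor actions. For general action sets, an additive term involving $\kappa$ remains in later work, including Lee et al. (2024) and Bakhtiari et al. (2026).

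Dong et al. (2019) sought bounds that are uniform in $\beta$. They introduced the *worst-case optimal log-odds* $\lambda=\min_\theta\max_a a^\top\theta$ and the *fragility dimension* $\eta$. The latter is the largest number of parameters such that the optimal action of each has negative log-odds under all the others. They showed that $\eta$ can be exponential in $d$ for each fixed $\lambda<1$, and deduced that no bound of the form $f(\lambda)\,\mathrm{poly}(d)\,T^{1-\epsilon}$ is possible.

The parameters in their construction lie on a ring. Every point of the ring has a good action, but the direction through its center has none. In most formulations of the problem, however, the parameter ranges over a convex set. This raises a question: *what does $\lambda$ guarantee when the parameter set is convex?*

| Algorithm | Regret upper bound | Notes |
|---|---|---|
| Thompson sampling (Dong et al., 2019) | $\lambda^{-1}\sqrt{d(\eta\vee d)T}$ | Bayesian; $\eta$ can be $e^{\Omega(d)}$ |
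| Logistic-UCB-2 (Faury et al., 2020) | $d\sqrt T+\kappa d^2$ | $\kappa$ can be $e^\beta$ |
| OFULog (Abeille et al., 2021), OFUGLB (Lee et al., 2024) | $d\sqrt{v^*T}+\kappa d^2$ | $\kappa$ can be $e^\beta$ |
| OFULog (Abeille et al., 2021) | $d\sqrt{v^*T}+d^2$ | $\mathcal A$ is the unit ball |
| **This work** | $d\sqrt{v^*T}+\lambda^{-2}d^2(T/d^2)^{p(\lambda)}$ | Any $\mathcal A$, convex $\Theta$; $p(\lambda)<1$ is optimal |

*Table 1: Regret bounds, omitting logarithmic factors and, for earlier work, factors polynomial in $\beta$. The exponent $p$ is given in Definition 2.*

**Our Contributions.** We determine the answer up to logarithmic factors. For convex $\Theta$ and arbitrary $\mathcal A$, we construct a policy with the regret shown in Table 1. We prove a matching lower bound in which $\Theta$ is the whole sphere and the agent knows $\beta$.

The results exhibit two sharp thresholds. At $\lambda=1/3$ the worst-case regret becomes that of a linear bandit. At $\lambda=1/\sqrt2$ the additive term becomes $\tilde O(d^2)$, as on the unit ball. Convexity does not make the fragility dimension small, and Thompson sampling can still suffer linear regret for exponentially long whenever $\lambda<1$.

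The main device is geometric. Suppose that every action whose log-odds are already known has log-odds at most $x$. We show how to select $d+1$ of the remaining actions so that either one of them has log-odds at least $-r(\lambda)x-1$, or none of the remaining actions is optimal. We compute the best ratio $r(\lambda)$ exactly.

**Notations.** We write $\mathbf B_d$ and $\mathbf S_{d-1}$ for the unit ball and unit sphere of $\mathbb R^d$, and $a\vee b=\max\{a,b\}$. For compact $\mathcal U$, let $h_{\mathcal U}(w)=\max_{a\in\mathcal U}a^\top w$, and let $h=h_{\mathcal A}$. For positive definite $V$, let $\|a\|_V^2=a^\top Va$. Throughout, $L=\log(8T)$. The constants $C$ and $c$, and those hidden by $O(\cdot)$, are absolute unless stated otherwise.

## 2 Problem Settings

The agent knows nonempty compact sets $\mathcal A,\Theta\subset\mathbf B_d$ and the horizon $T$. The environment is a vector $w^*=\beta\theta^*$ with $\beta>0$ and $\theta^*\in\Theta$. In round $t$ the agent plays $A_t\in\mathcal A$ and observes a Bernoulli reward with mean $\phi(A_t^\top w^*)$. We call $a^\top w^*$ the *log-odds* of $a$, so our log-odds include the factor $\beta$. The regret of a policy $\pi$ is
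$$\mathrm{Regret}(T;w^*,\pi)=\mathbb E\sum_{t=1}^T\big[\phi(h(w^*))-\phi(A_t^\top w^*)\big].$$
Its average over a prior on $\theta^*$ is denoted by $\mathrm{BayesRegret}(T;\pi)$. The reward variance of an optimal action is $v^*=\phi'(h(w^*))\le1/4$.

Our upper bounds hold for every $w^*$, and hence for every prior, with policies that do not know $\beta$. We will often use that $\log\phi$, $\log(1-\phi)$ and $\log\phi'$ are $1$-Lipschitz.

## 3 Main Results

We begin with the case in which nothing is assumed about the parameter.

**Theorem 1.** *If $\frac13\mathbf B_d\subset\mathrm{conv}(\mathcal A)$, then there is a policy $\pi$ such that for every $w^*\in\mathbb R^d$,*
$$\mathrm{Regret}(T;w^*,\pi)\le C\,d\sqrt T\,\log^3(8T).$$

The hypothesis concerns only the convex hull of $\mathcal A$. The agent cannot play points of the hull, and randomizing does not simulate them, because it averages success probabilities rather than log-odds. We will see that $1/3$ cannot be replaced by any smaller constant.

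The general result uses the assumption of Dong et al. (2019).

**Assumption 1.** For some $\lambda\in(0,1]$, we have $h(\theta)\ge\lambda$ for all $\theta\in\Theta$.

**Definition 1.** We call $\Theta$ *convex* if the cone $\mathcal C=\{\beta\theta:\beta\ge0,\ \theta\in\Theta\}$ is convex.

Under Assumption 1, the cone $\mathcal C$ is closed and
$$h(w)\ge\lambda\|w\|\qquad\text{for all }w\in\mathcal C.\tag{1}$$

**Example 1.** Ordinary convex sets are convex in this sense. So are the unit sphere, its intersection with an orthant, and spherical caps no larger than a hemisphere. For $\Theta=\mathbf S_{d-1}$, Assumption 1 says that $\lambda\mathbf B_d\subset\mathrm{conv}(\mathcal A)$.

**Definition 2.** The *depth ratio* $r(\lambda)$ and the exponent $p(\lambda)=r(\lambda)/(1+r(\lambda))$ are as follows.

| | $0<\lambda\le\frac12$ | $\frac12\le\lambda\le\frac1{\sqrt2}$ | $\frac1{\sqrt2}\le\lambda\le1$ |
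|---|---|---|---|
| $r(\lambda)$ | $\dfrac{1-\lambda}{2\lambda}$ | $1-2\lambda^2$ | $0$ |
| $p(\lambda)$ | $\dfrac{1-\lambda}{1+\lambda}$ | $\dfrac{1-2\lambda^2}{2-2\lambda^2}$ | $0$ |

**Theorem 2.** *Suppose that $\Theta$ is convex, Assumption 1 holds, and $T\ge d^2$. There is a policy $\pi$, depending only on $(\mathcal A,\Theta,\lambda,T)$, such that for every $w^*\in\mathcal C$,*
$$\mathrm{Regret}(T;w^*,\pi)\le C\Big(d\sqrt{v^*TL^3}+\lambda^{-2}L^3\,d^2\,(T/d^2)^{p(\lambda)}\Big).$$

**Remark 1.** Theorem 1 follows by taking $\Theta=\mathbf S_{d-1}$, since $p(1/3)=1/2$. It is trivial when $T<d^2$.

The second term of Theorem 2 is necessary.

**Theorem 3.** *Let $0<\lambda\le1/\sqrt2$, $T\ge d^2$ and $d\ge33L^3$. There are an action set with $\lambda\mathbf B_d\subset\mathrm{conv}(\mathcal A)$, a slope $\beta=O(L)$ and a prior on $\Theta=\mathbf S_{d-1}$ such that every policy $\pi$, even one that knows $\beta$ and the prior, satisfies*
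$$\mathrm{BayesRegret}(T;\pi)\ge c\,L^{-5}\,d^2\,(T/d^2)^{p(\lambda)}.$$
*Moreover, $d\sqrt{v^*T}\le d^2(T/d^2)^{p(\lambda)/2}$ on the support of the prior.*

The first term is also necessary. For $\mathcal A=\mathbf S_{d-1}$ and $T\ge d^2/v^*$, Abeille et al. (2021, Theorem 2) show that the minimax regret over a neighborhood of $w^*$ is $\Omega(d\sqrt{v^*T})$. This action set satisfies Assumption 1 on the whole sphere for every $\lambda$. Applying their result with $\|w^*\|=1$, and Theorem 3 with $d=\lceil33L^3\rceil$ and $T\to\infty$, gives the following.

**Corollary 4.** *Fix $\lambda\in(0,1]$, and consider all problems with convex $\Theta$ that satisfy Assumption 1. The infimum of the exponents $q$ for which regret $\mathrm{poly}(d)\,T^q$ can be guaranteed on these problems, uniformly in $\beta$, equals*
$$\max\Big\{\frac12,\ \frac{1-\lambda}{1+\lambda}\Big\}.$$

Without convexity, the infimum equals $1$ for every $\lambda<1$ (Dong et al., 2019).

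**Remark 2.** For $\lambda\ge1/\sqrt2$, Theorem 2 gives $\tilde O(d\sqrt{v^*T}+d^2)$. For $\lambda<1/\sqrt2$, Theorem 3 rules out this bound, even after multiplication by any polynomial in $d$, $\beta$ and $\log T$.

Thompson sampling does not benefit from convexity. This is a simple consequence of the construction of Dong et al., and we include the argument in Appendix D.

**Proposition 5.** *For each $\lambda\in(0,1)$ there is $c_\lambda>0$ such that the following holds for all large $d$. There are an action set with $\lambda\mathbf B_d\subset\mathrm{conv}(\mathcal A)$, a slope $\beta=O_\lambda(d)$ and a prior on $\mathbf S_{d-1}$ for which Thompson sampling has Bayesian regret at least $T/4$ for all $T\le e^{c_\lambda d}$.*

**Remark 3.** Gouverneur et al. (2024) point out gaps in the proof of the upper bound of Dong et al. They also state a bound of order $\lambda^{-1}d\sqrt{T\log(\beta T)}$ for Thompson sampling under Assumption 1 alone. For $\lambda<1$, that statement is incompatible with Proposition 5. Our proofs use neither upper bound.

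## 4 Main Devices in the Proof of Theorem 2

Write $r=r(\lambda)$. Settling for an action with log-odds $x$ costs at most $Te^{-x}$. Learning the parameter from actions with log-odds at least $-rx$ costs about $d^2e^{rx}$. The two costs agree when
$$x=\frac{\log(T/d^2)}{1+r},\qquad\Phi:=Te^{-x}=d^2e^{rx}=d^2(T/d^2)^{p(\lambda)}.\tag{2}$$
The task is to show that one of these two options is always available, and that the agent can find it. Sections 4.1 and 4.2 provide the geometry, and Section 4.3 the estimator. The full proof is in Appendix B.

### 4.1 The Depth Ratio

The depth ratio measures how far averaging can separate actions from the parameters they serve. Let $g(\lambda)=\lambda r(\lambda)$. This function is continuous, and its derivative on the three intervals of Definition 2 is $-1/2$, $1-6\lambda^2$ and $0$. Hence $g$ is $2$-Lipschitz.

**Lemma 6.** *Let $X,Y$ be random vectors in $\mathbf B_d$ and let $\lambda\in(0,1]$. If $\mathbb E[X^\top Y]\ge\lambda$ and $\|\mathbb EY\|\ge\lambda$, then*
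$$(\mathbb EX)^\top\mathbb EY\ge-g(\lambda).$$

The condition $\|\mathbb EY\|\ge\lambda$ matters only for $\lambda>1/2$, which explains why the formula for $r$ changes there.

### 4.2 Test Sets

In the next proposition, $\mathcal W$ is a set of plausible parameters. The actions in $\mathcal K$ have approximately known log-odds, and $\mathcal U$ contains the rest.

**Proposition 7.** *Let $\mathcal W$ be a nonempty compact convex set on which $h(w)\ge\lambda\|w\|$. Let $\mathcal A=\mathcal K\cup\mathcal U$, where $\mathcal K,\mathcal U$ are compact and $\mathcal U\ne\emptyset$. Let $x\ge0$, and suppose that*
$$a^\top w\le x\quad\text{and}\quad|a^\top(w-w')|\le\lambda/2\qquad\text{for all }a\in\mathcal K,\ w,w'\in\mathcal W.$$
*Then there is a nonempty set $\mathcal Q\subset\mathcal U$ of at most $d+1$ actions such that every $w\in\mathcal W$ satisfies*
$$h_{\mathcal Q}(w)\ge-r(\lambda)x-1\qquad\text{or}\qquad h_{\mathcal U}(w)<h(w).$$

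Testing $\mathcal Q$ therefore makes progress whatever the outcome. Either it finds a new action that can be measured at moderate cost, or it shows that all of $\mathcal U$ can be discarded. The second alternative is what allows the agent to dismiss exponentially many actions without trying them. Lemma 6 and Proposition 7 are proved in Appendix A.

### 4.3 Probes

We estimate log-odds by inverse binomial sampling (Haldane, 1945). For a floor $u\le0$ and an accuracy $\delta\in(0,1]$, the routine $\mathrm{Probe}(a,u,\delta)$ plays $a$ until it has observed
$$m=\Big\lceil\frac{30L}{\delta^2\phi(u)}\Big\rceil=O(Le^{-u}\delta^{-2})$$
failures. It returns $\hat z=u\vee\log(S/m)$, where $S$ is the number of successes. We call the probe *accurate* if $|\hat z-(u\vee a^\top w^*)|\le\delta$.

**Lemma 8.** *Conditionally on the history before it starts, a probe is accurate with probability at least $1-T^{-2}$. Its conditional expected regret is at most $m\cdot\min\{1,\ h(w^*)-a^\top w^*\}$.*

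A probe of a very good action may last a long time, but its regret is controlled by the number of failures.

## 5 Proof Sketch of Theorem 3

We take a ring of actions, as in Dong et al. (2019, Appendix D.3), and add two poles on its axis. The poles make Assumption 1 hold in every direction while revealing nothing about the parameter. We choose the geometry that gives equality in Lemma 6.

With $x$ as in (2), the poles have log-odds $\pm x$. The ring action indexed by a unit vector $z\in\mathbb R^{d-1}$ has log-odds
$$-rx+Dz^\top\xi,\qquad D=(1+r)x+4,$$
where $\xi$ is a hidden unit vector. The optimal log-odds are $x+4$. Playing the better pole throughout therefore costs order $Te^{-x}=\Phi$.

Until the agent has learned something about $\xi$, each ring play has constant regret and succeeds with probability $O(e^{-rx})$. Under a Gaussian prior, the posterior mean of $\xi$ is a martingale whose increments have second moment $\tilde O(e^{-rx}/d^2)$. About $d^2e^{rx}=\Phi$ ring plays are thus needed before it moves appreciably. Appendix C proves this and transfers the conclusion to the uniform prior on the sphere.

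Jun et al. (2021) also adapted the ring construction, to obtain lower bounds involving $\kappa$ for best-arm identification. Rajaraman et al. (2024) study the cost of first finding an action correlated with the parameter in general ridge bandits.

## Appendix A. Proof of Proposition 7

### A.1 Proof of Lemma 6

We may assume that $(\mathbb EX)^\top\mathbb EY<0$. Choose $\chi,\psi\in(0,\pi/2]$ with
$$\|\mathbb EY\|=\sin\psi,\qquad(\mathbb EX)^\top\mathbb EY=-\sin\chi\sin\psi.$$
Then $\|\mathbb EX\|\ge\sin\chi$. Hence $\mathbb E\|X-\mathbb EX\|^2\le\cos^2\chi$ and $\mathbb E\|Y-\mathbb EY\|^2\le\cos^2\psi$. By the Cauchy–Schwarz inequality,
$$\lambda\le\mathbb E[X^\top Y]\le-\sin\chi\sin\psi+\cos\chi\cos\psi=\cos(\chi+\psi).$$
With $\gamma=\arccos\lambda<\pi/2$, we obtain $\chi+\psi\le\gamma$. Therefore
$$\sin\chi\sin\psi\le\sin(\gamma-\psi)\sin\psi=\frac{\cos(2\psi-\gamma)-\lambda}{2}.\tag{3}$$
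This is at most $(1-\lambda)/2$, which proves the lemma for $\lambda\le1/2$.

If $\lambda\ge1/2$, then $\gamma\le\pi/3$. The hypothesis $\sin\psi\ge\lambda$ gives $\psi\ge\pi/2-\gamma$, so
$$0\le\pi-3\gamma\le2\psi-\gamma\le\pi.$$
Thus $\cos(2\psi-\gamma)\le-\cos3\gamma=3\lambda-4\lambda^3$, and (3) is at most $\lambda(1-2\lambda^2)\le g(\lambda)$. ∎

### A.2 Construction of the Test Set

**Fact 9.** *Let $\mathcal U,\mathcal M\subset\mathbb R^d$ be nonempty and compact, with $\mathcal M$ convex. If $h_{\mathcal U}\ge\ell$ on $\mathcal M$, then $h_{\mathcal Q}\ge\ell$ on $\mathcal M$ for some $\mathcal Q\subset\mathcal U$ with $|\mathcal Q|\le d+1$.*

Indeed, the minimax theorem gives $b\in\mathrm{conv}(\mathcal U)$ with $b^\top w\ge\ell$ on $\mathcal M$. By Carathéodory's theorem, $b$ is a convex combination of at most $d+1$ points of $\mathcal U$.

We now prove Proposition 7. Put $y=r(\lambda)x+1$. If $h_{\mathcal U}\ge-y$ on $\mathcal W$, apply Fact 9 with $\mathcal M=\mathcal W$.

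Otherwise, fix $w_0\in\mathcal W$ with $h_{\mathcal U}(w_0)<-y$. Since $h(w_0)\ge0$, the set $\mathcal K$ is nonempty and $h_{\mathcal K}(w_0)\ge0>h_{\mathcal U}(w_0)$. Consider the compact set
$$\mathcal Z=\{w\in\mathcal W:h_{\mathcal U}(w)=h_{\mathcal K}(w)\}.$$
If $\mathcal Z$ is empty, then $h_{\mathcal U}<h_{\mathcal K}$ throughout the connected set $\mathcal W$, and any single action of $\mathcal U$ serves as $\mathcal Q$. So assume that $\mathcal Z$ is nonempty.

*Step 1: $h_{\mathcal U}\ge-y$ on $\mathrm{conv}(\mathcal Z)$.* Let $x_0=\max_{w\in\mathcal W}h_{\mathcal K}(w)\in[0,x]$, and let $a_0\in\mathcal K$ be an action attaining this maximum. For $w\in\mathcal Z$,
$$x_0-\lambda/2\le a_0^\top w\le h_{\mathcal K}(w)=h_{\mathcal U}(w)=h(w)\le x_0.\tag{4}$$
In particular, $\|w\|\le x_0/\lambda$ on $\mathcal Z$. If $x_0\le\lambda/2$, then $\mathrm{conv}(\mathcal Z)\subset\frac12\mathbf B_d$, and the claim is immediate.

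Suppose that $x_0>\lambda/2$. Write a given point of $\mathrm{conv}(\mathcal Z)$ as $\mathbb E\omega$, where $\omega$ is finitely supported on $\mathcal Z$. Let $X\in\mathcal U$ satisfy $X^\top\omega=h_{\mathcal U}(\omega)$, and put
$$Y=\frac{\lambda\omega}{x_0}\in\mathbf B_d,\qquad\lambda'=\lambda-\frac{\lambda^2}{2x_0}\in(0,\lambda).$$
By (4), we have $X^\top Y\ge\lambda'$ and $a_0^\top Y\ge\lambda'$. The second inequality implies $\|\mathbb EY\|\ge\lambda'$. Lemma 6 and the Lipschitz property of $g$ give
$$h_{\mathcal U}(\mathbb E\omega)\ge(\mathbb EX)^\top\mathbb E\omega\ge-\frac{x_0}{\lambda}g(\lambda')\ge-\frac{x_0}{\lambda}\Big(g(\lambda)+\frac{\lambda^2}{x_0}\Big)=-r(\lambda)x_0-\lambda\ge-y.$$

*Step 2: extrapolation.* By Fact 9, there is $\mathcal Q\subset\mathcal U$ with $|\mathcal Q|\le d+1$ and $h_{\mathcal Q}\ge-y$ on $\mathcal Z$.

Let $w\in\mathcal W$ satisfy $h_{\mathcal U}(w)=h(w)$. The continuous function $h_{\mathcal U}-h_{\mathcal K}$ is negative at $w_0$ and nonnegative at $w$. Since $\mathcal W$ is convex, there is $s\in(0,1]$ with $\tilde w=(1-s)w_0+sw\in\mathcal Z$. Some $a\in\mathcal Q$ has $a^\top\tilde w\ge-y$, whereas $a^\top w_0\le h_{\mathcal U}(w_0)<-y$. By linearity, $a^\top w\ge-y$. ∎

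## Appendix B. Proof of Theorem 2

If $\lambda<1/L$, then $\lambda<1/2$ and $1-p(\lambda)\le2/L$. In that case $\Phi\ge T/e^2$, and the theorem is trivial. We therefore assume that $\lambda\ge1/L$. Take $x$ and $\Phi$ from (2), and set
$$y=rx+1,\qquad B=2\sqrt d\,L^2,\qquad N=18dL.$$

### B.1 Proof of Lemma 8

Let $z=a^\top w^*$. The number of successes has law
$$P_z(S=k)=\binom{k+m-1}{k}\phi(z)^k(1-\phi(z))^m.$$
Consider the event $\{S\ge me^{z'}\}$ with $z'=z+\delta$, or the event $\{S\le me^{z'}\}$ with $z'=z-\delta$. On either event, the likelihood ratio $P_z/P_{z'}$ is at most its value at $k=me^{z'}$. This value is
$$\exp\big(-m(1+e^{z'})\,\mathrm{kl}(\phi(z'),\phi(z))\big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. We have
$$\mathrm{kl}(\phi(z'),\phi(z))=\int_{z'}^z(z-s)\phi'(s)\,ds\ge\frac{\delta^2\phi'(z')}{2e},\qquad(1+e^{z'})\phi'(z')=\phi(z')\ge\frac{\phi(z)}e.$$
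Each event thus has $P_z$-probability at most $\exp(-m\delta^2\phi(z)/15)$.

If $z\ge u$, it follows that the probe is inaccurate with probability at most $2e^{-2L}\le T^{-2}$. If $z<u$, inaccuracy requires $S\ge me^{u+\delta}$. Since $S$ is stochastically increasing in $z$, the bound for $z=u$ applies.

The expected duration of the probe is $m/(1-\phi(z))$. Its expected regret is therefore
$$m\Big(1-\frac{1-\phi(h(w^*))}{1-\phi(z)}\Big)\le m\big(1-e^{-(h(w^*)-z)}\big)\le m\min\{1,h(w^*)-z\}.\qquad∎$$

### B.2 Lists of Measurements

Fix a precision $\varepsilon\in[1/(8T),1]$ and put $\delta(\varepsilon)=\varepsilon/(4\sqrt N)$. With a list $(a_1,\hat z_1),\dots,(a_k,\hat z_k)$ of actions and estimates, we associate
$$V=(32TB)^{-2}I+\sum_{i=1}^ka_ia_i^\top,\qquad\mathcal W=\big\{w\in\mathcal C:\|w\|\le B,\ |a_i^\top w-\hat z_i|\le\delta(\varepsilon)\text{ for all }i\big\}.$$
The set $\mathcal W$ is compact and convex. We only append an action $a$ when $\|a\|_{V^{-1}}\ge1$ for the current $V$. The next lemma is the usual determinant argument (see Dani et al., 2008).

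**Lemma 10.** *Every such list has length at most $N$. If $\|a\|_{V^{-1}}\le1$, then $|a^\top(w-w')|\le\varepsilon$ for all $w,w'\in\mathcal W$.*

*Proof.* Each addition at least doubles $\det V$. Bounding the determinant by the trace gives
$$2^{k/d}\le1+(k/d)(32TB)^2\le(1+k/d)(8T)^6,$$
where we used $L^2\le8T$ and $d\le T^2$. If $k/d\ge6$, then $1+k/d\le2^{k/(2d)}$, so $k/d\le12\log_2(8T)\le18L$. This proves the first claim. The second follows from the Cauchy–Schwarz inequality and
$$\|w-w'\|_V^2\le\frac{4B^2}{(32TB)^2}+4N\delta(\varepsilon)^2=\frac1{(16T)^2}+\frac{\varepsilon^2}4\le\varepsilon^2.\qquad∎$$

### B.3 The Policy

To *commit* to an action means to play it in all remaining rounds. This is a form of satisficing (Russo and Van Roy, 2018). Classifying actions by $\|a\|_{V^{-1}}$ goes back to Auer (2002). Stage 2 is standard phased elimination, which Mason et al. (2022) use for logistic bandits after a warm-up that also screens individual actions. The new ingredient is the use of Proposition 7 in Stage 1.

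**Stage 0: bound the norm.** For $i\le d$ and $s\in\{\pm1\}$, the set $\{w\in\mathcal C:sw_i=1,\ \|w\|_\infty\le1\}$ is compact and convex, and $h\ge\lambda$ on it by (1). Apply Fact 9 to each nonempty set of this form and take the union. This gives $\mathcal Q_0\subset\mathcal A$ with $|\mathcal Q_0|\le2d(d+1)$ and
$$h_{\mathcal Q_0}(w)\ge\lambda\|w\|_\infty\qquad\text{for all }w\in\mathcal C.\tag{5}$$
Run $\mathrm{Probe}(a,0,1)$ for each $a\in\mathcal Q_0$. If some output is at least $x+2$, commit to that action.

**Stage 1: locate the optimum.** Start an empty list with precision $\varepsilon=\lambda/2$. This is admissible because $\lambda/2\ge1/(2L)\ge1/(8T)$. Repeat the following steps, using the current $V$ and $\mathcal W$ and the sets
$$\mathcal K=\{a\in\mathcal A:\|a\|_{V^{-1}}\le1\},\qquad\mathcal U=\{a\in\mathcal A:\|a\|_{V^{-1}}\ge1\}.$$

1. If $a^\top w>x$ for some $a\in\mathcal K$ and $w\in\mathcal W$, commit to $a$.
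2. If $\mathcal U$ is empty, go to Stage 2. Otherwise take $\mathcal Q$ from Proposition 7, and run $\mathrm{Probe}(a,-y-3,1)$ for each $a\in\mathcal Q$.
3. If all outputs are below $-y-1$, go to Stage 2.
4. Otherwise choose $a\in\mathcal Q$ with output at least $-y-1$. Run $\mathrm{Probe}(a,-y-2,\delta(\lambda/2))$, and append $a$ and the new output to the list.

**Stage 2: refine.** Let $\mathcal A_0=\mathcal K$ and choose any $\hat w_0\in\mathcal W$. Put $\varepsilon_j=2^{-j}$ and $J=\lceil\log_2T\rceil$. In phase $j=1,\dots,J$, do the following.

1. Set $\mathcal A_j=\{a\in\mathcal A_{j-1}:a^\top\hat w_{j-1}\ge h_{\mathcal A_{j-1}}(\hat w_{j-1})-2\varepsilon_{j-1}\}$.
2. Start an empty list with precision $\varepsilon_j$. While some $a\in\mathcal A_j$ has $\|a\|_{V^{-1}}\ge1$, append it together with the output of $\mathrm{Probe}(a,-4,\delta(\varepsilon_j))$.
3. Choose any $\hat w_j\in\mathcal W$.

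After phase $J$, commit to a maximizer of $a^\top\hat w_J$ over $\mathcal A_J$. If $\mathcal W$ ever becomes empty, commit to an arbitrary action.

### B.4 Regret Analysis

Let the policy run indefinitely, so that every probe ends almost surely, and count regret only in the first $T$ rounds. At most $T$ probes begin in these rounds. By Lemma 8, the probability that one of them is inaccurate is at most $1/T$. The rounds that follow an inaccurate probe therefore contribute at most $1$ to the expected regret.

It remains to bound the cost of probes and commitments that begin while all earlier probes have been accurate. This condition is determined when a probe begins, so the conditional regret bound of Lemma 8 applies. We assume the condition throughout the rest of the proof.

*Stage 0.* The probes cost $O(d^2L)$. A commitment is to an action with log-odds at least $x+1$, and costs at most $Te^{-x}=\Phi$. If there is no commitment, then $h_{\mathcal Q_0}(w^*)\le x+3\le2L$. By (5), this gives $\|w^*\|\le2\sqrt d\,L/\lambda\le B$.

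*Stage 1.* An output of at least $-y-1$ in step 2 implies $a^\top w^*\ge-y-2$. The probe in step 4 then estimates $a^\top w^*$ to within $\delta(\lambda/2)$. By induction, $w^*\in\mathcal W$ throughout. The hypotheses of Proposition 7 hold in step 2, by (1), Lemma 10 and the check in step 1.

A commitment in step 1 is to an action with log-odds at least $x-1/2$, and costs at most $2\Phi$. By Lemma 10 there are at most $N+1$ passes. The probes therefore cost
$$O\Big(N\cdot Le^y\cdot\big(d+N\lambda^{-2}\big)\Big)=O\big(\lambda^{-2}L^3d^2e^{rx}\big)=O(\lambda^{-2}L^3\Phi).$$

If the stage ends in step 3, then $h_{\mathcal Q}(w^*)<-y$. By Proposition 7, no action of $\mathcal U$ is optimal for $w^*$. So however Stage 2 is reached, $\mathcal K$ contains an optimal action.

*Stage 2.* We claim that for every $j$,
$$\mathcal A_j\text{ contains an optimal action, and }|a^\top(\hat w_j-w^*)|\le\varepsilon_j\text{ for all }a\in\mathcal A_j.\tag{6}$$
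For $j=0$, this follows from the previous paragraph and Lemma 10. Suppose that (6) holds for $j-1$. Then an optimal action survives in $\mathcal A_j$, and
$$h(w^*)-a^\top w^*\le4\varepsilon_{j-1}=8\varepsilon_j\le4\qquad\text{for all }a\in\mathcal A_j.\tag{7}$$
Since $h(w^*)\ge0$, all these actions have log-odds at least $-4$. Accurate probes in phase $j$ thus keep $w^*$ in $\mathcal W$, and Lemma 10 gives (6) for $j$.

We bound the regret of phase $j$ in two ways. It contains at most $N$ probes, each with $m=O(LN\varepsilon_j^{-2})$. By Lemma 8 and (7), it costs $O(N^2L/\varepsilon_j)$. Also, by (7) and the Lipschitz property of $\log\phi'$, each of its rounds costs at most $8e^4v^*\varepsilon_j$.

Use the first bound for phases with $\varepsilon_j\ge\tau$ and the second for the others. With $\tau=N\sqrt{L/(v^*T)}$, the total is
$$O\big(N^2L/\tau+Tv^*\tau\big)=O\big(d\sqrt{v^*TL^3}\big).$$
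The final commitment costs at most $2\varepsilon_JT\le2$. Adding the contributions proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Instance

Let $n=d-1$, so that $n\ge32L^3$. Define
$$(b,s)=\begin{cases}\Big(\sqrt{\tfrac{1-\lambda}2},\ \lambda\sqrt{\tfrac2{1-\lambda}}\Big),&\lambda\le1/2,\\[4pt](1-2\lambda^2,\ 1),&1/2\le\lambda\le1/\sqrt2,\end{cases}\qquad\varrho=\sqrt{1-b^2}.$$
In both cases $s\le1$ and $b/s=r$. The action set consists of two poles and a ring:
$$\mathcal A=\{(s,0),(-s,0)\}\cup\{(-b,\varrho z):z\in\mathbf S_{n-1}\}\subset\mathbf B_d.$$

For a unit vector $\theta$ with first coordinate $u$, we have
$$h(\theta)=s|u|\vee f(u),\qquad f(u)=-bu+\varrho\sqrt{1-u^2}.$$
If $|u|\ge\lambda/s$, then $h(\theta)\ge\lambda$. Otherwise $f(u)\ge f(|u|)\ge f(\lambda/s)$, and we check that $f(\lambda/s)=\lambda$.

- In the first case, $\lambda/s=b$ and $f(b)=1-2b^2=\lambda$.
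- In the second case, $\varrho=2\lambda\sqrt{1-\lambda^2}$ and $f(\lambda)=-\lambda(1-2\lambda^2)+2\lambda(1-\lambda^2)=\lambda$.

Hence $\lambda\mathbf B_d\subset\mathrm{conv}(\mathcal A)$.

Take $x$ and $\Phi$ from (2), and put $D=(1+r)x+4\le2L$. Let $\xi$ be uniform on $\mathbf S_{n-1}$, and set
$$w^*=(x/s,\ D\xi/\varrho).$$
The slope $\beta=\|w^*\|$ is deterministic, and $\theta^*=w^*/\beta$ defines the prior. We have $\beta=O(L)$, because $x/s=\log(T/d^2)/(s+b)$, $s+b\ge1/2$ and $\varrho\ge1/\sqrt2$.

The poles have log-odds $\pm x$, and the ring action $z$ has log-odds $-rx+Dz^\top\xi$. Thus $h(w^*)=x+4$ and $v^*\le e^{-x}$. This gives $d\sqrt{v^*T}\le d\sqrt\Phi$, which is the last assertion of the theorem.

By conditioning on its internal randomness, we may assume that the policy is deterministic. Let
$$M=\Big\lfloor\frac{n^2e^{rx}}{4096L^5}\Big\rfloor.$$
The quantity inside the floor is at least $L/4$. This exceeds $1$ because $T\ge d^2\ge33^2$. Hence $M\ge c\,\Phi/L^5$.

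Let $\mathcal E$ be the event that, within the first $T$ rounds, one of the first $M$ ring plays has $z^\top\xi>2/D$. We prove below that
$$\mathbb P(\mathcal E)\le1/2.\tag{8}$$
Outside $\mathcal E$, each of the first $M$ ring plays has regret at least $\phi(4)-\phi(2)>1/10$. Each play of a pole has regret at least
$$\phi(x+4)-\phi(x)\ge e^{-x}\big(\tfrac12-e^{-4}\big)\ge e^{-x}/10.$$
If there are at least $M$ ring plays, the total regret is at least $M/10$. Otherwise every round costs at least $e^{-x}/10$, and the total is at least $\Phi/10$. So (8) implies $\mathrm{BayesRegret}(T;\pi)\ge\min\{M,\Phi\}/20$, which proves the theorem.

### C.2 A Gaussian Version of (8)

Replace $\xi$ by $G\sim\mathcal N(0,I/n)$, both in the log-odds and in the definition of $\mathcal E$. Write $\mathbb P_G$ for the resulting law. We use two published inequalities.

- **Brascamp and Lieb (1976).** If a probability density on $\mathbb R^n$ is proportional to $\exp(-n\|\zeta\|^2/2+F(\zeta))$, with $F$ smooth and concave, then $\mathrm{Var}(f)\le\mathbb E\|\nabla f\|^2/n$ for every smooth Lipschitz $f$.
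- **Pinelis (1994, Theorem 3.4), in Bernstein form.** Let $(\mu_t)$ be a martingale in Euclidean space with $\mu_0=0$. Suppose that its increments have norm at most $\alpha$, and that their conditional second moments sum to at most $\sigma^2$ almost surely. Then
$$\mathbb P\big(\sup_t\|\mu_t\|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2\alpha u/3}\Big).$$

The log-likelihood of each observation is a smooth, concave, $D$-Lipschitz function of $G$. Every posterior therefore has the form required by the first inequality. A law of this form, with mean $\mu$, has two further properties.

**(a)** For every unit vector $z$ and real $u$, we have $\mathbb Ee^{uz^\top(G-\mu)}\le e^{u^2/(2n)}$. Indeed, the second derivative of the log-moment generating function is the variance of $z^\top G$ under a linearly tilted law. That law has the same form, so the variance is at most $1/n$.

**(b)** Reweighting the law by $e^f$, where $f$ is smooth, concave and $D$-Lipschitz, moves its mean by at most $D/n$. To see this, reweight by $e^{uf}$ for $u\in[0,1]$. For a unit vector $z$, the derivative of $\mathbb E_u[z^\top G]$ is $\mathrm{Cov}_u(z^\top G,f(G))$. By the Cauchy–Schwarz and Brascamp–Lieb inequalities, its absolute value is at most $D/n$.

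Let $\mu_t$ be the posterior mean after $t$ rounds. It is a martingale starting at $0$, and it does not move when a pole is played. Let $\tau$ be the first time at which $\|\mu_t\|>1/D$, or $M$ ring plays have been made, or $t=T$.

Consider a ring play $z$ in a round $t\le\tau$, so that $\|\mu_{t-1}\|\le1/D$. By (a), its conditional success probability $q$ satisfies
$$q\le e^{-rx}\,\mathbb E_{t-1}e^{Dz^\top G}\le e^{-rx+1+D^2/(2n)}\le8e^{-rx}.$$
Let $\Delta_1$ and $\Delta_0$ be the values of $\mu_t-\mu_{t-1}$ after a success and a failure. Both have norm at most $D/n$ by (b), and $q\Delta_1+(1-q)\Delta_0=0$. Hence
$$\mathbb E_{t-1}\|\mu_t-\mu_{t-1}\|^2=q\|\Delta_1\|\big(\|\Delta_1\|+\|\Delta_0\|\big)\le16e^{-rx}D^2/n^2.$$

Apply Pinelis's inequality to the martingale stopped at $\tau$, with $\alpha=D/n$, $\sigma^2=16Me^{-rx}D^2/n^2$ and $u=1/D$. Since
$$\frac{2\sigma^2+2\alpha u/3}{u^2}\le\frac{32D^4}{4096L^5}+\frac{2D^2}{3n}\le\frac1{8L}+\frac1{12L}\le\frac1{4L},$$
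we obtain $\mathbb P_G(\|\mu_\tau\|>1/D)\le2e^{-4L}$.

For each ring play $z$ in a round $t\le\tau$, property (a) also gives
$$\mathbb P_{t-1}(z^\top G>2/D)\le\mathbb P_{t-1}\big(z^\top(G-\mu_{t-1})>1/D\big)\le e^{-n/(2D^2)}\le e^{-4L}.$$
If $\|\mu_\tau\|\le1/D$, then all the plays in the definition of $\mathcal E$ occur by time $\tau$. A union bound yields
$$\mathbb P_G(\mathcal E)\le(T+2)e^{-4L}\le\frac{3T}{(8T)^4}.\tag{9}$$

### C.3 Transfer to the Sphere

Write $G=R\xi$, where $R=\|G\|$ is independent of $\xi$. The density of $R$ at $u>0$ is
$$\frac{2(n/2)^{n/2}}{\Gamma(n/2)}\,u^{n-1}e^{-nu^2/2}.$$
By Stirling's formula and $n\ge256$, it is at least $\sqrt{n/\pi}\,e^{-2}\ge1$ on $[1,1+1/n]$. Since $DT\ge n$, the interval $I=[1,1+1/(DT)]$ satisfies $\mathbb P(R\in I)\ge1/(DT)$.

When $R\in I$, replacing $\xi$ by $R\xi$ changes the log-odds of each action by at most $1/T$. It therefore changes the probability of any sequence of $T$ rewards by a factor of at most $e$. Moreover, $z^\top\xi>2/D$ implies $z^\top G>2/D$. Consequently,
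$$\mathbb P_G(\mathcal E)\ge e^{-1}\,\mathbb P(R\in I)\,\mathbb P(\mathcal E).$$
Using (9) and $D\le8T$, we conclude that
$$\mathbb P(\mathcal E)\le\frac{3eDT^2}{(8T)^4}\le\frac12.$$
This is (8). ∎

## Appendix D. Proof of Proposition 5

Let $b=\sqrt{1-\lambda}/2$ and $\varrho=\sqrt{1-b^2}$. By the standard packing bound, there is $c'_\lambda>0$ such that, for large $d$, we can choose $K=\lceil e^{c'_\lambda d}\rceil$ unit vectors $z_i\in\mathbb R^{d-1}$ with pairwise inner products at most $b^2/2$. Following Dong et al. (2019, Appendix D.3), put $a_i=(-b,\varrho z_i)$ and $\theta_i=(b,\varrho z_i)$. Then
$$a_i^\top\theta_i=\frac{1+\lambda}2>\lambda,\qquad a_i^\top\theta_j\le-\frac{b^2}2\quad(i\ne j).$$

Let $\mathcal A=\{a_1,\dots,a_K\}\cup\lambda\mathbf S_{d-1}$, let the prior be uniform on $\{\theta_1,\dots,\theta_K\}$, and let $\beta=2b^{-2}\log K$. The unique optimal action for $\theta_i$ is $a_i$. Thus the fragility dimension is at least $K$, and Thompson sampling plays only the actions $a_i$. For large $d$, the optimal action succeeds with probability at least $3/4$. Every other $a_i$ succeeds with probability at most $1/K$.

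Fix the internal randomness of the policy, and consider the $T$ actions it plays when all rewards are zero. They include the optimal action with prior probability at most $T/K$. If they do not, a success occurs with probability at most $T/K$.

For $T\le K/4$, all $T$ rewards are therefore zero with probability at least $1/2$. The expected total reward is at most $T/2$, so the Bayesian regret is at least $3T/4-T/2=T/4$. Taking $c_\lambda=c'_\lambda/2$ completes the proof. ∎
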